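# The Minimax Threshold for Model-Order Selection in Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to logarithmic factors, how strong a signal must be for the number of its nonnegative components to be recoverable. The signal is an $n\times m$ matrix, $n\ge m$, of nonnegative rank at most $r$, observed in Gaussian noise of variance $\sigma^2$. We assume neither separability, nor uniqueness, nor equality of rank and nonnegative rank. Strength is measured by the order margin, the least squared error per omitted component. For ordinary rank, a margin of order $\sigma^2\sqrt{nm}$ suffices at every rank. For nonnegative rank and $3\le r\le m/2$, we prove that the minimax threshold is $\sigma^2rn$ up to logarithms. Counting nonnegative components is therefore essentially as hard as estimating the whole matrix. For proportional dimensions, the threshold has exact order $\sigma^2rn$ at every such $r$, and column $\ell_{2,0}$ regularization attains it. For fixed $r$ and polynomially tall matrices, it has exact order $\sigma^2n/\log^3n$, attained by a new deconvolution rule.

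**Index Terms**—column sparsity, minimax lower bounds, model-order selection, nonnegative matrix factorization, nonnegative rank

## I. Introduction

Nonnegative matrix factorization (NMF) explains a data matrix as a sum of nonnegative rank-one terms [1]. Their number, the model order, is read as a count of sources, materials or topics. Given

$$X=X^*+N,\qquad X^*\in\mathbb R_+^{n\times m},\qquad N_{ij}\ \text{i.i.d. }\mathcal N(0,\sigma^2),\qquad n\ge m,$$

the task is to recover $r^*=\operatorname{rank}_+(X^*)$.

Practical methods include cross-validation [2] and bootstrapped likelihood ratios [3]. Existing guarantees use generative or geometric assumptions on the factors [4], [5], and Bayesian asymptotics are studied in [6]. For ordinary rank the limits are well understood: a component becomes detectable when its squared singular value reaches order $\sigma^2\sqrt{nm}$ [7], [8]. We know of no corresponding theory for nonnegative rank.

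The closest work is that of He and Gu [9]. Starting from an upper bound $r$, they minimize

$$\Phi_{\lambda,\mu}(U,V)=\tfrac12\|X-UV^\top\|_F^2+\tfrac\mu2\big(\|U\|_F^2+\|V\|_F^2\big)+\lambda\big(\|U\|_{2,0}+\|V\|_{2,0}\big)\tag{1}$$

over $U\in\mathbb R_+^{n\times r}$ and $V\in\mathbb R_+^{m\times r}$. They prove recovery at critical points with low objective value, provided that $\operatorname{rank}_+(X^*)=\operatorname{rank}(X^*)$ and $\sigma_{r^*}^2(X^*)\ge25\|N\|_F^2\approx25\sigma^2nm$. Under these hypotheses the singular values already reveal the order. They leave weaker hypotheses and the statistics of the $\lambda$-path to future work.

We ask what any method can achieve without such hypotheses. Our contributions are the following.

1. **Lower bounds:** For $3\le r\le m/2$, every estimator needs a margin of order at least $\sigma^2r(\sqrt{nm}+n/\log^3n)$. This holds even for deciding between two consecutive orders. The reason is that a single additional component can relax a number of constraints proportional to $r$ in every row at once.

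2. **Optimality of column regularization:** Model (1) recovers the order of every signal with margin at least $C\sigma^2rn$. This is optimal up to a constant for proportional dimensions, and up to logarithms in general.

3. **The exact rate for tall matrices:** A rule based on Gaussian deconvolution matches the lower bound, including the factor $\log^3n$, when $r$ is fixed and $m\le n^{1-a}$ for a fixed $a>0$.

Several tools are borrowed. The analysis of (1) adapts the rank-penalty argument of Bunea, She and Wegkamp [10]. The scalar priors for tall matrices come from positivity testing [11], [12] and $\ell_1$-norm estimation [13]. In particular, the factor $\log^{-3}$ appears in the orthant lower bound of [12]. We also use Lindeberg's replacement method and the complex-shift identity of [14]. The main new steps are the reductions to consecutive nonnegative ranks, the lower bound without logarithms, and the matching deconvolution bound for an unknown cone.

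Section II gives definitions and tools, and Section III states the main results. Sections IV and V develop the lower and upper bounds, and Section VI concludes. The appendices contain the proofs.

**Notation:** $\|\cdot\|_2$ is the Euclidean or spectral norm, $\|\cdot\|_{2,0}$ counts nonzero columns, and $\sigma_i(\cdot)$ is the $i$th largest singular value. Distances between matrices use the Frobenius norm. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix, $\gamma$ for the law $\mathcal N(0,1)$, and TV for total variation distance. The letters $c,C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. In Lemma 1, Sections IV–V and the appendices, we rescale so that $\sigma=1$.

## II. Preliminaries

**Order Margin.** Let $\mathcal M_k$ be the set of nonnegative matrices of nonnegative rank at most $k$, with $\mathcal M_0=\{0\}$. It is closed, because each rank-one term is bounded entrywise by the sum. Define

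$$\Delta(X^*)=\min_{0\le k<r^*}\frac{\operatorname{dist}^2(X^*,\mathcal M_k)}{r^*-k},\qquad\Delta(0)=\infty .$$

For $N=0$ and $\mu=0$, the order $r^*$ is the only optimal order in (1) exactly when $0<\lambda<\Delta(X^*)/4$. The margin thus measures the length of the correct plateau on the noiseless $\lambda$-path. With ordinary rank in place of nonnegative rank, the same formula gives $\sigma_{r^*}^2(X^*)$.

**Minimax Threshold.** Let $\Delta^*(n,m,r)$ be the infimum of all $t$ for which some estimator $\hat r(X)$ satisfies

$$\mathbb P(\hat r\ne r^*)\le1/4\quad\text{for every }X^*\in\mathcal M_r\text{ with }\Delta(X^*)\ge t .$$

The estimator may know $\sigma$, $r$ and $t$. The threshold is nondecreasing in $r$.

**Probabilistic Tools.** We use four standard facts [15]–[17].

- **(F1)** An $a\times b$ standard Gaussian matrix $G$ satisfies $\|G\|_2\le\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$. For $a\ge b$, the same holds for $\sigma_b(G)\ge\sqrt a-\sqrt b-t$. A matrix of independent uniform signs with $b\le ca$ has $\sigma_b\ge\sqrt a/2$ with probability at least $1-2e^{-ca}$.
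- **(F2)** A 1-Lipschitz function $f$ of a standard Gaussian vector has variance at most 1, and $\mathbb P(f\le\mathbb Ef-t)\le e^{-t^2/2}$.
- **(F3)** By the dual Sudakov inequality, $\{Q\in\mathbb R^{p\times p}:\|Q\|_F\le6\sqrt p\}$ contains a spectral-norm $\epsilon$-net of size at most $\exp(Cp^2/\epsilon^2)$.
- **(F4)** For independent random points $x_1,\dots,x_n\in\mathbb R^m$, the Vapnik–Chervonenkis bound over halfspaces $H$ gives $\mathbb E\sup_H|\sum_i(1\{x_i\in H\}-\mathbb P(x_i\in H))|\le C\sqrt{nm}$. Its proof by symmetrization does not require identical distributions.

**Two Priors.** Let $A^0,A^1$ be random arrays independent of standard Gaussian noise $N$, and let $\nu$ be the difference of their laws. Whenever the integral converges absolutely,

$$4\,\mathrm{TV}(A^0+N,A^1+N)^2\le\iint e^{\langle a,a'\rangle}\,d\nu(a)\,d\nu(a').\tag{2}$$

Indeed, the right side equals $\int(p_0-p_1)^2/\varphi$, where $p_0,p_1,\varphi$ are the densities of $A^0+N$, $A^1+N$ and $N$. Cauchy–Schwarz then gives (2).

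**Lemma 1.** *Let $k\ge1$ and $t>0$. Let $(X_T^0)_{T\in\mathbb N}$ and $(X_T^1)_{T\in\mathbb N}$ be random sequences of $n\times m$ matrices, independent of $N$, with $\mathrm{TV}(X_T^0+N,X_T^1+N)\le1/10$ for all $T$. Suppose that for each $b\in\{0,1\}$ the following hold together with probability at least $0.95$:*

- *$X_T^b\in\mathcal M_{k+b}$ for all large $T$, and $\operatorname{dist}(X_T^b,\mathcal M_{k-1})\to\infty$;*
- *if $b=1$, then $\liminf_T\operatorname{dist}^2(X_T^1,\mathcal M_k)\ge2t$.*

*Then $\Delta^*(n,m,k+1)\ge t$.*

**Rigid Factorizations.** Call a nonnegative factorization $S=U_0V_0^\top$ with $k$ nonzero terms *rigid* if it is the only nonnegative factorization with $k$ columns, up to permutation and scaling (compare [18]). Zero padding shows that $\operatorname{rank}_+(S)=k$ in this case.

**Lemma 2.** *Let $S=U_0V_0^\top$ be rigid, and let $U_TV_T^\top\to S$ with nonnegative factors having $k$ columns. Along a subsequence, after permuting and rescaling column pairs, $U_T\to U_0$ and $V_T\to V_0$.*

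Both lemmas are proved in Appendix A.

## III. The Minimax Threshold

We first record the spectral benchmark, which is essentially classical.

**Proposition 1.** *Singular-value thresholding recovers $\operatorname{rank}(X^*)$ with probability at least $0.95$ whenever the smallest nonzero squared singular value of $X^*$ exceeds $C\sigma^2\sqrt{nm}$. Moreover, for $n\ge m\ge2$,*

$$c\sigma^2\sqrt{nm}\le\Delta^*(n,m,2)\le C\sigma^2\sqrt{nm}.$$

The proof is in Appendix A. From order three onward the threshold is different.

**Theorem 1 (Minimax Threshold).** *For all $n\ge m$ and $3\le r\le m/2$,*

$$c\,\sigma^2r\Big(\sqrt{nm}+\frac{n}{\log^3n}\Big)\le\Delta^*(n,m,r)\le C\sigma^2rn\,\min\Big\{1,\frac{r^3}{\log^3(en/m)}\Big\}.$$

*If $r\ge C\log^3n$, then also $\Delta^*(n,m,r)\ge c\sigma^2rn/\log n$. In particular:*

1. *If $n/m$ is bounded, then $\Delta^*\asymp\sigma^2rn$, uniformly in $r$.*
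2. *If $r$ and $a>0$ are fixed and $m\le n^{1-a}$, then $\Delta^*\asymp\sigma^2n/\log^3n$.*

The lower bounds are proved in Appendices B and C, and the upper bound in Appendix D. The rate $\sigma^2rn$ is also attained by model (1).

**Theorem 2 (Order Recovery by Column Regularization).** *Let $N$ be arbitrary and $1\le r^*\le r$. Suppose that*

$$(2r^*+1)\|N\|_2^2\le\lambda\le\frac{\Delta(X^*)}{16},\qquad0\le\mu<\frac{\lambda}{\sqrt{r^*}\,\|X^*\|_F}.$$

*Let $(U,V)$ be any feasible point with*

$$\Phi_{\lambda,\mu}(U,V)\le\tfrac12\|N\|_F^2+\mu\sqrt{r^*}\|X^*\|_F+2\lambda r^*.\tag{3}$$

*Then $(U,V)$ has exactly $r^*$ nonzero rank-one terms, and $\operatorname{rank}_+(UV^\top)=r^*$. Every global minimizer satisfies (3).*

The proof is in Appendix A.

**Remark 1.** Condition (3) is the energy condition of [9]. For Gaussian noise, $\|N\|_2\le3\sigma\sqrt n$ with probability at least $1-e^{-n/2}$. Hence $\lambda=27\sigma^2rn$ and $\mu=0$ succeed whenever $\Delta(X^*)\ge432\sigma^2rn$. If the two ranks agree, then $\Delta(X^*)\ge\sigma_{r^*}^2(X^*)$. Theorem 2 therefore removes the rank hypothesis of [9] and lowers the required signal strength from order $\sigma^2nm$ to order $\sigma^2rn$.

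## IV. Lower Bounds from Rigid Embeddings

Both constructions place a large rigid block inside the signal. The block forces every good approximation with $k$ terms to obey many constraints. One additional term releases all of them.

### A. Weak Components with Unknown Directions

For $p\ge1$, put $k=6p+2$, $n'=n-9p-2$ and $m'=m-18p-2$, and assume $m'\ge1$. Define

$$\mathcal B=\{AB^\top:A\in[-1,1]^{n'\times p},\ B\in[-1,1]^{m'\times p}\}.$$

**Proposition 2.** *Fix $M\ge1$ and $s>0$. There are deterministic $n\times m$ matrices $\Omega_T$ such that, for all $A\in[-M,M]^{n'\times p}$ and $B\in[-1,1]^{m'\times p}$, the matrices*

$$X_T=\Omega_T+\begin{pmatrix}0&0\\0&sAB^\top\end{pmatrix}\tag{4}$$

*have the following properties:*

1. *$X_T\in\mathcal M_{k+1}$, and $X_T\in\mathcal M_k$ if $A\in[-1,1]^{n'\times p}$.*
2. *$\operatorname{dist}(X_T,\mathcal M_{k-1})\to\infty$.*
3. *$\liminf_T\operatorname{dist}(X_T,\mathcal M_k)\ge s\operatorname{dist}(AB^\top,\mathcal B)$.*

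It remains to hide membership in $\mathcal B$ under the noise. Let $\pi$ be the four-point Gauss–Hermite law. It is symmetric, and its square equals $3\mp\sqrt6$ with probability $(3\pm\sqrt6)/6$. It is supported in $[-3,3]$ and shares its first seven moments with $\gamma$.

Let $H^0,H^1\in\mathbb R^{n'\times p}$ have i.i.d. entries with laws $\pi$ and $\gamma$, respectively. Independently, let $W\in\{\pm1\}^{m'\times p}$ be uniform. Set $\kappa^2=c_0/\sqrt{nm}$.

**Lemma 3 (Indistinguishability).** *For a sufficiently small absolute constant $c_0$, and standard Gaussian noise $N'$,*

$$\mathrm{TV}(\kappa H^0W^\top+N',\ \kappa H^1W^\top+N')\le1/10 .$$

**Lemma 4 (Separation).** *There is $c_1\in(0,1/20]$ such that, if $1\le p\le c_1\min(n',m')$, then with probability at least $0.98$,*

$$\operatorname{dist}^2(\tfrac13H^1W^\top,\mathcal B)\ge c\,p\,n'm'.$$

Appendix B proves these three statements and deduces $\Delta^*\ge cr\sqrt{nm}$.

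### B. Polyhedral Cones

The second embedding turns a test of membership in a cone into a choice between consecutive orders.

**Proposition 3.** *Let $L\in\mathbb R_+^{d\times p}$, $\mathcal K=L\mathbb R_+^p$, $m\ge p+d+2$ and $n'=n-p-1$. For $b=0,1$, let $\theta^b_1,\dots,\theta^b_{n'}$ be bounded random vectors in $\mathbb R^p$. Assume that:*

1. *After adding standard Gaussian noise, the arrays $(L\theta_i^0)_i$ and $(L\theta_i^1)_i$ are within $1/20$ in total variation.*
2. *With probability at least $0.95$, all $\theta_i^0$ are nonnegative.*
3. *With probability at least $0.95$, $\sum_i\operatorname{dist}^2(L\theta_i^1,\mathcal K)\ge t>0$.*

*Then $\Delta^*(n,m,p+2)\ge t/4$.*

Appendix C proves this proposition and applies it twice. The orthant gives the bound $crn/\log^3n$, and the cone over the $\ell_1$ ball gives $crn/\log n$.

## V. A Selection Rule Based on Gaussian Deconvolution

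The error bound behind Theorem 2 includes the cost of fitting the noise in every row. To improve on it, we examine the distribution of the rows instead.

Write $x_i,x_i^*,y_i$ for the rows of $X,X^*,Y$. For a sufficiently large absolute constant $C_2$, call $Y$ *admissible* if:

- **(a)** $\|X-Y\|_2^2\le n+C_2\sqrt{nm}$.
- **(b)** $\|(X-Y)_{I,:}\|_2^2\le C_2\big(m+|I|\log(en/|I|)\big)$ for every nonempty set $I$ of rows.
- **(c)** For every unit vector $w$ and every $t\in\mathbb R$,
$$\Big|\sum_i\Big(1\{\langle w,x_i\rangle\le t\}-\gamma\big((-\infty,t-\langle w,y_i\rangle]\big)\Big)\Big|\le C_2\sqrt{nm}.$$

Let $\hat r$ be the least $k$ such that $\mathcal M_k$ contains an admissible matrix, and let $\hat r=0$ if there is none. The rule does not use $r$. Its analysis rests on the high accuracy of Gaussian deconvolution at the edge of a support.

**Lemma 5 (Deconvolution at an Edge).** *There is $c_3>0$ with the following property. Let $\ell\ge1$, and let $\nu_0,\nu_1$ be probability measures on $\mathbb R$, with $\nu_0$ supported on $[0,\infty)$. Suppose that the distribution functions of $\nu_0*\gamma$ and $\nu_1*\gamma$ differ everywhere by at most $e^{-\ell/3}$. Then, with $R=c_3\sqrt\ell$,*

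$$\nu_1((-\infty,-t])\le C\exp\big(-\tfrac12R^{3/2}\sqrt t\big),\qquad0\le t\le R .$$

**Proposition 4.** *Let $\ell=\log(en/m)$. If $X^*\in\mathcal M_r$ and $\Delta(X^*)>Crn\min\{1,r^3/\ell^3\}$, then $\hat r=r^*$ with probability at least $0.85$.*

Both are proved in Appendix D. Proposition 4 is the upper bound of Theorem 1.

## VI. Conclusions

In the worst case, recovering the order of an NMF requires a margin comparable to the total squared error of estimating a rank-$r$ matrix, up to logarithms. Recovering ordinary rank requires only that the weakest component be detectable. Column $\ell_{2,0}$ regularization attains the exact rate for proportional dimensions. Deconvolution attains it for fixed order and polynomially tall matrices.

Outside these two regimes our bounds differ by a factor of at most $C\log^3n$, and by at most $C\log n$ when $r\ge C\log^3n$. We have not closed this gap or optimized the constants. The hard instances have a large dynamic range, so restricted signal classes may have smaller thresholds. Finally, the results are statistical. We do not claim that a local algorithm reaches (3), and the noiseless problem is already NP-hard [19].

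## Appendix A: Proofs of the Preliminary Results and Theorem 2

*Proof of Lemma 1.* For $j\le k-1$,

$$\frac{\operatorname{dist}^2(X_T^b,\mathcal M_j)}{k+b-j}\ge\frac{\operatorname{dist}^2(X_T^b,\mathcal M_{k-1})}{k+1}.$$

Hence, for a sufficiently large deterministic $T$, each $X_T^b$ has nonnegative rank $k+b$ and margin at least $t$ with probability at least $0.9$. An estimator valid at level $t$ would output $k$ with probability at least $0.675$ under $b=0$, and at most $0.325$ under $b=1$. This contradicts the total variation bound. ∎

*Proof of Lemma 2.* The rank-one terms are bounded entrywise by their sum. Along a subsequence they converge to $k$ nonnegative matrices of rank at most one with sum $S$. By rigidity, these are the nonzero terms of $U_0V_0^\top$. Their suitably normalized factors therefore converge too. ∎

*Proof of Proposition 1.* Let $\Pi$ project onto the column space of $X^*$. For a unit vector $w$,

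$$\|Xw\|_2^2-\|X^*w\|_2^2-n=2\langle X^*w,\Pi Nw\rangle+\|Nw\|_2^2-n .$$

By (F1), with probability at least $0.95$ we have $\|\Pi N\|_2\le C\sqrt m$ and $\|N^\top N-nI\|_2\le C\sqrt{nm}$. On this event, all unit vectors $w$ satisfy

$$\big|\|Xw\|_2^2-\|X^*w\|_2^2-n\big|\le\tfrac12\|X^*w\|_2^2+C_1\sqrt{nm}.\tag{5}$$

Apply (5) on the kernel and on the row space of $X^*$. By Courant–Fischer, exactly $\operatorname{rank}(X^*)$ eigenvalues of $X^\top X$ exceed $n+C_1\sqrt{nm}$, provided the smallest nonzero squared singular value exceeds $4C_1\sqrt{nm}$.

Rank and nonnegative rank agree when either is at most two [20]. In that case Perron–Frobenius gives $\Delta(X^*)=\sigma_{r^*}^2(X^*)$. This proves the upper bound.

For the lower bound, take $X_T^0=TJ$ and $X_T^1=TJ+\kappa hw^\top$. Here $h,w$ have independent uniform entries in $[-1,1]$, and $\kappa^2=1/(10\sqrt{nm})$. For independent copies $h',w'$, the standard sub-Gaussian bounds give

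$$\mathbb Ee^{\kappa^2\langle h,h'\rangle\langle w,w'\rangle}\le\mathbb Ee^{\kappa^4n\langle w,w'\rangle^2/2}\le(1-\kappa^4nm)^{-1/2}.$$

After subtracting $TJ$, inequality (2) bounds the total variation by $1/10$.

For large $T$, the matrix $X_T^1$ is nonnegative of rank at most two, so it lies in $\mathcal M_2$. Let $h^\circ,w^\circ$ be the centered vectors. Then

$$\sigma_1(X_T^1)\sigma_2(X_T^1)=T\kappa\sqrt{nm}\,\|h^\circ\|_2\|w^\circ\|_2,\qquad\sigma_1(X_T^1)/T\to\sqrt{nm}.$$

With probability at least $0.95$, $\|h^\circ\|_2^2\|w^\circ\|_2^2\ge cnm$. This follows from the law of large numbers in large dimensions, and from absolute continuity in the finitely many others. Thus $\lim_T\sigma_2^2(X_T^1)\ge c\sqrt{nm}$, and Lemma 1 applies with $k=1$. ∎

*Proof of Theorem 2.* Write $X^*=\sum_{j\le r^*}X_j$ with nonnegative rank-one terms. Since $\sum_j\|X_j\|_F^2\le\|X^*\|_F^2$, balanced factors have quadratic penalty $\mu\sum_j\|X_j\|_F\le\mu\sqrt{r^*}\|X^*\|_F$, as in [9, Theorem 1]. Global minimizers therefore satisfy (3).

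Now let $(U,V)$ satisfy (3) and have $q$ nonzero terms. The matrix $D=UV^\top-X^*$ has rank at most $q+r^*$, so

$$\langle N,D\rangle\le\|N\|_2\sqrt{q+r^*}\,\|D\|_F\le\tfrac14\|D\|_F^2+(q+r^*)\|N\|_2^2 .$$

The column penalty is at least $2\lambda q$. Expanding (3) gives

$$\tfrac14\|D\|_F^2<(q+r^*)\|N\|_2^2+\lambda+2\lambda(r^*-q).$$

If $q>r^*$, then $q+r^*\le(2r^*+1)(q-r^*)$, and the right side is nonpositive. Hence $q\le r^*$ and $\|D\|_F^2<8\lambda(1+r^*-q)$.

If $q<r^*$, this gives $\|D\|_F^2<\Delta(X^*)(r^*-q)$, contrary to the definition of the margin. Thus $q=r^*$. Finally, $\|D\|_F^2<8\lambda<\Delta(X^*)$ excludes $UV^\top\in\mathcal M_{r^*-1}$. ∎

## Appendix B: Proof of the Lower Bound $r\sqrt{nm}$

### A. A rigid block

Let $E\in\{0,1\}^{9\times6}$ be the incidence matrix between the cells of a $3\times3$ grid and its three horizontal and three vertical lines. Put

$$\xi=(1,1,1,-1,-1,-1)^\top,\qquad F=I_p\otimes E,\qquad\Xi=I_p\otimes\xi .$$

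Then $\ker F=\operatorname{range}\Xi$, $F\mathbf 1=2\cdot\mathbf 1$, $\mathbf 1^\top\Xi=0$ and $\Xi^\top\Xi=6I_p$. Define

$$U_0=\begin{pmatrix}1&0&0\\0&1&0\\0&0&F\end{pmatrix},\qquad V_0=\begin{pmatrix}1&0&0\\0&1&0\\\mathbf 1&0&F\\0&\mathbf 1&F\end{pmatrix},$$

$$S=U_0V_0^\top=\begin{pmatrix}1&0&\mathbf 1^\top&0\\0&1&0&\mathbf 1^\top\\0&0&FF^\top&FF^\top\end{pmatrix}.$$

We first show that $FF^\top$ is rigid. It has $36p$ positive off-diagonal entries, all equal to 1. They correspond to ordered pairs of distinct cells on a common line.

A term of a nonnegative factorization has support $I\times I'$ within one grid, and each cell of $I$ shares a line with each cell of $I'$. There are three cases.

- If $I$ or $I'$ is a singleton, the term covers at most four off-diagonal positions.
- If neither is a singleton and $I$ contains two cells with no common line, then $I'$ consists of the other two corners of their rectangle. Hence $|I|=2$, and the term covers four positions.
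- Otherwise $I$ and $I'$ lie on one line. The term covers at most six off-diagonal positions, with equality only if both sets are the whole line.

A factorization with $6p$ terms must therefore use each whole line exactly once. On its support, each term is a $3\times3$ rank-one matrix with all off-diagonal entries equal to 1. It is thus all ones, which proves rigidity.

Now factor $S$ with $k=6p+2$ terms. By the form of the first two columns, two terms covering $S_{11}$ and $S_{22}$ are confined to rows 1 and 2, respectively. The other $6p$ terms factor both copies of $FF^\top$. On the lower rows they must equal $F_j(0,0,F_j^\top,F_j^\top)$, where $F_j$ runs over the columns of $F$.

Each of these terms meets both of the last two column blocks. Rows 1 and 2 each vanish on one of those blocks, so these terms vanish on rows 1 and 2. The first two terms are then determined. Hence $S=U_0V_0^\top$ is rigid.

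### B. Proof of Proposition 2

Set

$$U_1=(2M\mathbf 1,\ 2M\mathbf 1,\ J+A\Xi^\top),\qquad V_1=(2p\mathbf 1,\ 2p\mathbf 1,\ J+B\Xi^\top),$$

$$X_T=\frac s6\begin{pmatrix}TU_0\\U_1\end{pmatrix}\begin{pmatrix}TV_0\\V_1\end{pmatrix}^{\!\top}.\tag{6}$$

Since $F\Xi=0$, the off-diagonal blocks do not depend on $A$ or $B$. Also $U_1V_1^\top=(8M+6)pJ+6AB^\top$. Thus $X_T$ has the form (4).

*Property 1.* If $A\in[-1,1]^{n'\times p}$, both factors in (6) are nonnegative. In general, let $g=(2,2,-\mathbf 1^\top)^\top$. Then

$$V_0g\ge0,\qquad V_1g=2p\mathbf 1,\qquad U_1-M\mathbf 1g^\top=(0,\ 0,\ (M+1)J+A\Xi^\top)\ge0 .$$

Splitting $M\mathbf 1g^\top$ off from $U_1$ gives a nonnegative factorization with $k+1$ terms.

*Property 2.* The upper left block is $sT^2S/6$, and $S$ has positive distance from the closed set $\mathcal M_{k-1}$.

*Property 3.* Assume that the lower limit is finite, and pass to a subsequence attaining it. Write a nearest point of $\mathcal M_k$ in the form (6), with nonnegative blocks $U_0',U_1',V_0',V_1'$ depending on $T$. Since the error is bounded,

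$$U_0'V_0'^\top\to S,\qquad U_1'V_0'^\top\to U_1V_0^\top,\qquad U_0'V_1'^\top\to U_0V_1^\top .$$

By Lemma 2 we may assume $U_0'\to U_0$ and $V_0'\to V_0$. These limits have no zero columns, so nonnegativity makes $U_1'$ and $V_1'$ bounded. Take subsequential limits $\bar U_1,\bar V_1\ge0$.

The rows of $\bar U_1-U_1$ lie in $\ker V_0$, and those of $\bar V_1-V_1$ lie in $\ker U_0$. Both kernels equal $\{0\}^2\times\operatorname{range}\Xi$. Thus $\bar U_1,\bar V_1$ have the same form as $U_1,V_1$, with some $\bar A,\bar B$ in place of $A,B$.

Nonnegativity forces all entries of $\bar A,\bar B$ into $[-1,1]$. The error in the lower right block converges to $s(AB^\top-\bar A\bar B^\top)$, which proves the claim. ∎

### C. Proof of Lemma 3

Let $a_l$ and $b_l$ be the $l$th moments of $\pi$ and $\gamma$. Odd moments vanish, and $a_l=b_l$ for $l\le7$. For even $l\ge6$, we have $a_{l+2}\le(3+\sqrt6)a_l$ and $b_{l+2}=(l+1)b_l$. Therefore $0\le a_l\le b_l\le\sqrt{l!}$ for all $l$.

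Replace the entries of $H^0$ by Gaussian entries one at a time. This takes at most $n^2$ steps. Consider the step that changes entry $i$ of a column $h$, and let $w$ be the matching column of $W$. The other rank-one summands are independent of $(h,w)$, so adding them cannot increase total variation. It suffices to compare the two laws of $\kappa hw^\top+N'$.

Let primes denote independent copies, and put $t=\kappa^2\langle w,w'\rangle$. Take $c_0\le1/4$, so that $|t|\le1/4$. The right side of (2) equals

$$\mathbb E_{w,w'}\Big[\sum_{l\ge8}\frac{(a_l-b_l)^2t^l}{l!}\ \prod_{j\ne i}\mathbb E\big(e^{th_jh_j'}\mid t\big)\Big].$$

Each factor of the product is at most $(1-t^2)^{-1}\le e^{2t^2}$, and the sum is at most $t^8e^{2t^2}$. Moreover $t=c_0\zeta/\sqrt n$, where $\zeta=\langle w,w'\rangle/\sqrt m$ is sub-Gaussian with variance proxy at most 1. The expression is therefore at most

$$c_0^8n^{-4}\,\mathbb E\big[\zeta^8e^{\zeta^2/8}\big]\le Cc_0^8n^{-4}.$$

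Each step costs at most $Cc_0^4n^{-2}$ in total variation. The total is at most $Cc_0^4$, which is at most $1/10$ for small $c_0$. ∎

### D. Proof of Lemma 4

*Step 1: a Gaussian vector is far from a parallelepiped.* Let $g\sim\mathcal N(0,I_p)$ and $\rho=\mathbb P(|g_1|>13)$. We claim that every $Q\in\mathbb R^{p\times p}$ with $\|Q\|_F\le6\sqrt p$ satisfies

$$\mathbb E\operatorname{dist}^2(g,Q[-1,1]^p)\ge\rho^2p.\tag{7}$$

By polar decomposition and rotation invariance, assume that $Q$ is positive semidefinite. Then $\operatorname{tr}Q\le6p$, and Jensen's inequality gives

$$u:=p^{-1}\operatorname{tr}(Q+\rho I)^{-1}\ge1/7 .$$

Put $z_j=\operatorname{sign}(g_j)1\{|g_j|>13\}$ and $y=(Q+\rho I)^{-1}z$. The coordinates of $z$ are independent and centered, so

$$\mathbb E\langle y,g\rangle\ge13\rho up,\qquad\mathbb E\|y\|_2^2=\rho\operatorname{tr}(Q+\rho I)^{-2}\le up .$$

Since $Qy=z-\rho y$, we also have $\mathbb E\|Qy\|_1\le\rho p(1+\sqrt u)\le10\rho up$. Pointwise,

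$$\|y\|_2\operatorname{dist}(g,Q[-1,1]^p)\ge\langle y,g\rangle-\|Qy\|_1 .$$

Taking expectations and applying Cauchy–Schwarz gives $\mathbb E\operatorname{dist}^2\ge9\rho^2up\ge\rho^2p$.

*Step 2: uniformity in $Q$.* Define

$$f_Q(H)=\min_{A\in[-1,1]^{n'\times p}}\|H-AQ^\top\|_F .$$

This function is 1-Lipschitz in $H$, and (7) gives $\mathbb Ef_Q(H^1)^2\ge\rho^2n'p$. If $c_1$ is small, then $n'$ is large, and the variance bound in (F2) gives $\mathbb Ef_Q(H^1)\ge\frac34\rho\sqrt{n'p}$. Consequently,

$$\mathbb P\big(f_Q(H^1)\le\tfrac12\rho\sqrt{n'p}\big)\le e^{-\rho^2n'p/32}.$$

Also $|f_Q-f_{Q'}|\le\sqrt{n'p}\,\|Q-Q'\|_2$. Take a union bound over the $\rho/4$-net of (F3), which has size at most $e^{Cp^2/\rho^2}$. For small $c_1$, with probability at least $0.99$,

$$f_Q(H^1)\ge\tfrac14\rho\sqrt{n'p}\quad\text{whenever }\|Q\|_F\le6\sqrt p .$$

*Step 3: removing $W$.* By (F1), with probability at least $0.99$ the matrix $W^+=W(W^\top W)^{-1}$ exists and has spectral norm at most $2/\sqrt{m'}$. Let $A,B$ have entries in $[-1,1]$, and put $Q^\top=3B^\top W^+$. Then $\|Q\|_F\le6\sqrt p$. Multiplying on the right by $W^+$ shows that

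$$\|H^1W^\top-3AB^\top\|_F\ge\tfrac12\sqrt{m'}\,\|H^1-AQ^\top\|_F\ge\tfrac18\rho\sqrt{pn'm'}.\qquad∎$$

### E. Completion of the bound

Let $p=\lfloor c_1r\rfloor$. If $p=0$, then $r<1/c_1$, and Proposition 1 already gives $\Delta^*\ge cr\sqrt{nm}$.

Otherwise $6p+3\le r$, $m'\ge m/2\ge r$ and $n'\ge n/2\ge r$. Choose $M\ge1$ so that all entries of $H^1/3$ lie in $[-M,M]$ with probability at least $0.99$. Define $X_T^b$ by (4), with $A=H^b/3$, $B=W$ and $s=3\kappa$.

Proposition 2 and Lemmas 3 and 4 verify the hypotheses of Lemma 1 with $t=c\kappa^2pn'm'$. Hence $\Delta^*(n,m,r)\ge cr\sqrt{nm}$. ∎

## Appendix C: Proofs of the Lower Bounds for Tall Matrices

### A. Proof of Proposition 3

Let $M>0$ bound the absolute values of all coordinates of the $\theta_i^b$. Put $h=L\mathbf 1$ and $k=p+1$. For $\tau>0$, define vectors in $\mathbb R^k\times\mathbb R\times\mathbb R^d$, padded with zeros to length $m$:

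$$v_0=(\tau e_0,\ \|h\|_2,\ h),\qquad v_j=(\tau e_j,\ 0,\ L_j),\quad1\le j\le p .$$

Here $e_0,\dots,e_p$ is the standard basis of $\mathbb R^k$, and $L_j$ is the $j$th column of $L$. Let $S$ have rows $v_0,\dots,v_p$. The factorization $S=I_kS$ is rigid. Indeed, a term covering a diagonal entry of the block $\tau I_k$ is confined to that row, so each row receives exactly one term.

Let $X_T^b$ consist of $TS$ followed by the $n'$ rows

$$x_i^b=(z_i^b,\ M\|h\|_2,\ Mh+L\theta_i^b),\qquad z_i^0=\tau(M,\theta_i^0),\quad z_i^1=\tau(0,M\mathbf 1+\theta_i^1).$$

Replacing all $z_i^b$ by zero changes the law of the observation by at most $\frac12\sup(\sum_i\|z_i^b\|_2^2)^{1/2}$ in total variation. Fix $\tau$ small enough that the two observations are within $1/10$ for every $T$.

We have

$$x_i^0=Mv_0+\sum_j\theta^0_{ij}v_j,\qquad x_i^1=(0,M\|h\|_2,0)+\sum_j(M+\theta_{ij}^1)v_j .$$

Thus $X_T^0\in\mathcal M_k$ when all $\theta_i^0\ge0$, and $X_T^1\in\mathcal M_{k+1}$ always. The block $TS$ makes the distance to $\mathcal M_{k-1}$ diverge.

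Consider approximations of $X_T^1$ in $\mathcal M_k$ with bounded error. By Lemma 2, their right factors converge to $v_0,\dots,v_p$ after normalization and passage to a subsequence. Their coefficients on the last $n'$ rows are bounded. Those rows therefore have limits $\alpha v_0+\sum_j\theta_jv_j$ with $\alpha\ge0$ and $\theta\ge0$. The squared distance of such a limit from $x_i^1$ is at least

$$\|(M-\alpha)h\|_2^2+\|(M-\alpha)h+L(\theta_i^1-\theta)\|_2^2\ge\tfrac12\operatorname{dist}^2(L\theta_i^1,\mathcal K).$$

Sum over $i$ and apply Lemma 1. ∎

### B. Two choices of cone

We may assume that $n$ exceeds an absolute constant, since otherwise Proposition 1 suffices. Let $q=2\lceil3\log n\rceil$ and $R=\sqrt q/e$. If two laws $\pi_0,\pi_1$ on $[-R,R]$ share their first $q$ moments, then (2) gives

$$\mathrm{TV}(\pi_0*\gamma,\pi_1*\gamma)^2\le\sum_{l>q}\frac{R^{2l}}{l!}\le\sum_{l>q}e^{-l}\le n^{-6}.\tag{8}$$

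Arrays of at most $n^2$ independent such observations are thus within $1/n$ in total variation.

*The orthant.* By [11], as stated in [12, (6.5)] up to a reflection, there are laws with the same first $q$ moments such that:

- $\pi_0$ is supported on $[0,R]$;
- $\pi_1$ is supported on $[0,R]\cup\{-R/(4q^2)\}$ and gives mass at least $1/2$ to the negative point.

Take $p=d=r-2$ and $L=I_p$, and draw the coordinates of the $\theta_i^b$ independently from $\pi_b$. With probability at least $0.95$, at least a quarter of the coordinates under $\pi_1$ are negative. Proposition 3 applies with

$$t=\frac{n'p}{4}\cdot\frac{R^2}{16q^4}\ge\frac{crn}{\log^3n}.$$

Together with Appendix B, this proves the displayed lower bound of Theorem 1.

*The cone over the $\ell_1$ ball.* Assume $r\ge C\log^3n$. By [13, Lemma 1] and Bernstein's theorem on polynomial approximation of $|x|$, there are laws on $[-R,R]$ with the same first $q$ moments and

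$$4\eta:=\mathbb E_{\pi_1}|x|-\mathbb E_{\pi_0}|x|\ge cR/q .$$

Let $d_0=\lfloor(r-2)/2\rfloor$. Let $L$ have the $p=2d_0$ nonnegative columns $(\sqrt{d_0},\ \mathbf 1\pm e_j)\in\mathbb R^{d_0+1}$. Then

$$\mathcal K=\{(a\sqrt{d_0},\ a\mathbf 1+y):\|y\|_1\le a\}.$$

Fix $a=d_0(\mathbb E_{\pi_0}|x|+\eta)$, and draw vectors $y_i\in\mathbb R^{d_0}$ with independent entries from $\pi_b$. Define $\theta_i$ by

$$\theta_{ij}^{\pm}=\max(\pm y_{ij},0)+\frac{a-\|y_i\|_1}{2d_0}.$$

Then $L\theta_i=(a\sqrt{d_0},a\mathbf 1+y_i)$, so (8) verifies the first hypothesis of Proposition 3.

By Hoeffding's inequality, $\|y_i\|_1$ deviates from its mean by more than $d_0\eta$ with probability at most $2e^{-cd_0/q^2}\le n^{-2}$. Outside an event of probability $1/n$, all $\theta_i$ are therefore nonnegative under $\pi_0$. Likewise, all $\|y_i\|_1\ge a+2d_0\eta$ under $\pi_1$.

Suppose a point of $\mathcal K$ with parameters $(a',y')$ lies at distance $\delta$ from $L\theta_i$. Then $|a-a'|\le\delta/\sqrt{d_0}$ and $\|y_i-y'\|_2\le2\delta$, so $\|y_i\|_1-a\le3\sqrt{d_0}\,\delta$. Under $\pi_1$ this gives $\delta^2\ge\frac49d_0\eta^2\ge cr/\log n$. Proposition 3 yields $\Delta^*\ge crn/\log n$. ∎

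## Appendix D: Proofs for the Deconvolution Rule

### A. Proof of Lemma 5

For $R>0$, put $\beta=R^{3/2}$ and

$$\psi(z)=\cos^2(\beta\sqrt z)\,e^{-z^2/4}.$$

This function is entire, nonnegative on $\mathbb R$, and at most 1 on $[0,\infty)$. For $0\le u\le R$,

$$\psi(-u)=\cosh^2(\beta\sqrt u)\,e^{-u^2/4}\ge\tfrac14e^{\beta\sqrt u}.\tag{9}$$

For real $x,y$, Young's inequality gives

$$|\psi(x+iy)|\le e^{2\beta\sqrt{|x|}+2\beta\sqrt{|y|}-x^2/4+y^2/4}\le e^{CR^2-x^2/8+y^2/3}.$$

Cauchy's estimate on unit circles then gives $|\psi'(x+iy)|\le Ce^{CR^2-x^2/16+2y^2/5}$.

Let $Z,Z'$ be independent standard normal variables, and set $h(x)=\mathbb E\psi(x+iZ)$. The preceding bounds show that $h$ vanishes at infinity and that $\int|h'|\le Ce^{C_3R^2}$ for some $C_3\ge1$. Since $Z'+iZ$ is rotation invariant, the mean value property gives $\mathbb Eh(x+Z')=\psi(x)$. Integration by parts now yields

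$$\Big|\int\psi\,d(\nu_1-\nu_0)\Big|=\Big|\int h\,d(\nu_1*\gamma-\nu_0*\gamma)\Big|\le Ce^{C_3R^2-\ell/3}.$$

Choose $R^2=\ell/(3C_3)$. Then $\int\psi\,d\nu_1\le C$, and (9) gives $\nu_1([-R,-t])\le Ce^{-\beta\sqrt t}$. For the remaining tail,

$$\nu_1((-\infty,-R])\le2(\nu_1*\gamma)((-\infty,-R])\le2\big(e^{-R^2/2}+e^{-\ell/3}\big)\le4e^{-R^2/2}.$$

Since $\beta\sqrt t\le R^2$ for $t\le R$, the two estimates prove the lemma. ∎

### B. Proof of Proposition 4

For large $C_2$, the matrix $X^*$ is admissible with probability at least $0.9$. Condition (a) follows from (F1). Condition (b) follows from (F1) with $t^2=2j\log(en/j)+10j$, and a union bound over the at most $(en/j)^j$ sets of each size $j$. Condition (c) follows from (F4) and Markov's inequality.

Work on the event that $X^*$ is admissible and (5) holds. It has probability at least $0.85$, and on it $\hat r\le r^*$. It suffices to show that an admissible $Y\in\mathcal M_k$ with $k<r^*$ forces

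$$\operatorname{dist}^2(X^*,\mathcal M_k)\le Crn\min\{1,r^3/\ell^3\}.\tag{10}$$

The matrix $X^*-Y$ has rank at most $2r$, so (a) gives $\|X^*-Y\|_F^2\le Crn$. This proves (10) when $r\ge c_2\ell$, for any fixed $c_2>0$. Assume from now on that $r<c_2\ell$, with $c_2$ small. In particular, $\ell$ is large.

Write $Y=UV^\top$ with nonnegative factors. Let $\mathcal K=V\mathbb R_+^k$, and let $P$ project onto the span of $\mathcal K$. With $d_i=\operatorname{dist}(Px_i^*,\mathcal K)$,

$$\operatorname{dist}^2(X^*,\mathcal M_k)\le\|X^*(I-P)\|_F^2+\sum_id_i^2.\tag{11}$$

*Step 1: the span.* If $w$ is a unit vector with $Pw=0$, then $Xw=(X-Y)w$. Condition (a) and (5) give $\|X^*w\|_2^2\le C\sqrt{nm}$. Since $\operatorname{rank}(X^*)\le r$, the first term of (11) is at most $Cr\sqrt{nm}\le Crne^{-\ell/2}$.

*Step 2: finitely many directions.* For each $\Gamma\subseteq\{1,\dots,k\}$, consider

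$$\{w:\ Pw=w,\ \|w\|_2=1,\ V^\top w\ge0,\ (V^\top w)_\Gamma=0\}.$$

Choose a 1-net of this set with at most $3^k$ points. The union $\mathcal W$ of the nets has at most $6^r$ points.

Suppose $d_i>0$, and let $Vu$, with $u\ge0$, be the projection of $Px_i^*$ onto $\mathcal K$. By the optimality conditions, $w'=(Vu-Px_i^*)/d_i$ belongs to the set with $\Gamma=\operatorname{supp}u$. Some point $w$ of its net has $\langle w,w'\rangle\ge1/2$ and $\langle w,Vu\rangle=0$. Therefore

$$\langle w,x_i^*\rangle\le-d_i/2 .$$

*Step 3: moderate distances.* For $w\in\mathcal W$, let $\nu_0$ and $\nu_1$ be the empirical laws of $\langle w,y_i\rangle$ and $\langle w,x_i^*\rangle$. The first is supported on $[0,\infty)$. Both $Y$ and $X^*$ satisfy (c), so the distribution functions of $\nu_0*\gamma$ and $\nu_1*\gamma$ differ by at most $2C_2\sqrt{m/n}\le e^{-\ell/3}$.

Lemma 5 and Step 2 give, with $R=c_3\sqrt\ell$,

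$$\#\{i:d_i>2t\}\le n\min\big\{1,\ C6^re^{-R^{3/2}\sqrt t/2}\big\},\qquad0\le t\le R.\tag{12}$$

Integrating against $8t\,dt$ and substituting $v=R^{3/2}\sqrt t/2$, we obtain

$$\sum_i\min(d_i,2R)^2\le\frac{Cn}{R^6}\int_0^\infty v^3\min\{1,C6^re^{-v}\}\,dv\le\frac{Cnr^4}{\ell^3}.$$

*Step 4: large distances.* Let $I=\{i:d_i>2R\}$. For small $c_2$, inequality (12) gives $|I|\le ne^{-c\ell}$. If $I$ is nonempty, apply (b) to both $X^*$ and $Y$:

$$\sum_{i\in I}d_i^2\le\|(X^*-Y)_{I,:}\|_F^2\le Cr\big(m+|I|\log(en/|I|)\big)\le Crn\,\ell e^{-c\ell}.$$

The bounds in Steps 1, 3 and 4 are each at most $Cnr^4/\ell^3$. Substituting them into (11) proves (10). ∎

## References

[1] N. Gillis, *Nonnegative Matrix Factorization*. SIAM, 2020.

[2] A. B. Owen and P. O. Perry, "Bi-cross-validation of the SVD and the nonnegative matrix factorization," *Ann. Appl. Stat.*, vol. 3, 2009.

[3] Y. Cai, H. Gu, and T. Kenney, "Rank selection for non-negative matrix factorization," arXiv:2211.00857.

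[4] Z. Liu, "Model selection for nonnegative matrix factorization by support union recovery," arXiv:1810.10078.

[5] Z. Liu and V. Y. F. Tan, "Rank-one NMF-based initialization for NMF and relative error bounds under a geometric assumption," arXiv:1612.08549.

[6] N. Hayashi, Y. Maeda, and Y. Esaki, "Singularities of non-negative matrix factorization and their application to Bayesian inference," arXiv:2609.34043.

[7] J. Baik, G. Ben Arous, and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, vol. 33, 2005.

[8] A. El Alaoui and M. I. Jordan, "Detection limits in the high-dimensional spiked rectangular model," arXiv:1802.07309.

[9] Y. He and R. Gu, "Automatic model-order selection for nonnegative matrix factorization via column $\ell_{2,0}$ regularization," arXiv:2607.24193.

[10] F. Bunea, Y. She, and M. H. Wegkamp, "Optimal selection of reduced rank estimators of high-dimensional matrices," *Ann. Statist.*, vol. 39, 2011.

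[11] A. Juditsky and A. Nemirovski, "On nonparametric tests of positivity/monotonicity/convexity," *Ann. Statist.*, vol. 30, 2002.

[12] G. Blanchard, A. Carpentier, and M. Gutzeit, "Minimax Euclidean separation rates for testing convex hypotheses in $\mathbb R^d$," arXiv:1702.03760.

[13] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, vol. 39, 2011.

[14] L. A. Stefanski, "Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models," *Comm. Statist. Theory Methods*, vol. 18, 1989.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.

[16] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[17] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

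[18] R. Krone and K. Kubjas, "Uniqueness of nonnegative matrix factorizations by rigidity theory," arXiv:1902.02868.

[19] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, 2009.

[20] J. E. Cohen and U. G. Rothblum, "Nonnegative ranks, decompositions, and factorizations of nonnegative matrices," *Linear Algebra Appl.*, vol. 190, 1993.
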